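# MONOTONE OPERATORS IN THE PLANE AND THE BREGMAN–LIPSCHITZ CONDITION: A COUNTEREXAMPLE AND A SHARP LORENTZ EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman extragradient methods assume a Lipschitz-type condition relative to some Legendre function. We ask whether such a function exists for every continuous monotone operator, as it does for every gradient. It does not, even in the plane and for any prescribed modulus of continuity ω with ω(t)/t → ∞. The curl of a planar monotone operator is always locally square integrable. We prove that a continuous monotone planar operator admits a suitable Legendre function on every compact convex set where its curl lies in the Lorentz space $L^{2,1}$, and that no space $L^{2,q}$ with $q>1$ suffices. If an error δ is allowed, the worst-case constant for bounded continuous monotone operators on a disc is $(\log(1/\delta))^{1/2+o(1)}$.

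**Keywords.** Bregman distance; Extragradient method; Lorentz space; Monotone operator; Relative Lipschitz continuity.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 26B25, 46E30.

## 1. INTRODUCTION

Let $C$ be a closed convex subset of a real Banach space $E$. The equilibrium problem for $f:C\times C\to\mathbb R$ asks for $x^*\in C$ with $f(x^*,\cdot)\ge0$ on $C$. For a differentiable convex function $g$, write $\Delta_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. In [10], Eskandani, Raeisi, and Rassias analyzed an extragradient method under the Bregman–Lipschitz condition
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\Delta_g(y,x)-c_2\Delta_g(z,y),\qquad x,y,z\in C.\tag{1.1}$$

In [13], Mewomo, Godwin, and Alakoya proposed an inertial method whose step sizes do not use $c_1,c_2$, and they applied it to variational inequalities. Their assumption (A2) states the condition for an unspecified Legendre function $g$. It is printed with $\Delta_g(y,z)$ as the last term, but it is used in the form (1.1) in [13, Lemma 4.1]. Since $g$ is left free, one may ask:

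*Given a continuous monotone operator $A$, does $f(x,y)=\langle Ax,y-x\rangle$ satisfy (1.1) for some Legendre function $g$?*

The constants can be absorbed into $g$. The question therefore concerns the case $\delta=0$ of
$$\langle Ax-Ay,z-y\rangle\le\Delta_g(y,x)+\Delta_g(z,y)+\delta,\qquad x,y,z\in C.\tag{1.2}$$
For compact $C\subset\mathbb R^2$, let $\Lambda_\delta(A,C)$ be the infimum of $\sup_C|\nabla g|$ over the convex $C^1$ functions on $\mathbb R^2$ that satisfy (1.2).

In [9], Cohen, Sidford, and Tian called (1.2) with $\delta=0$ relative Lipschitzness and derived from it the $O(1/N)$ rate of Nemirovski's method [14]. It holds if $A$ is Lipschitz and $g$ is sufficiently strongly convex. It also holds if $A=\nabla\varphi$ with $\varphi$ and $g-\varphi$ convex, which is the relative smoothness of [4]. Thus the answer is positive for all gradients, however rough, and hence on the real line. Related conditions were studied by Sherman [18], by Jambulapati and Tian [12], and, in terms of circulations, by Vyas and Bullins [20]. For an operator that is only bounded, the device behind universal methods [15, 19] gives $\Lambda_\delta=O(1/\delta)$.

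In this paper, we prove the following for continuous monotone operators.

- The answer is negative in the plane, for either order of the arguments in the last term of (1.1). The operator can have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$, and its curl lies in $L^{2,q}$ for every $q>1$ (Theorem 3.1). The answer is then negative in every Banach space of dimension at least two.
- In the plane, (1.1) holds for some Legendre function whenever $C$ is compact, $A$ is defined near $C$, and $\operatorname{curl}A\in L^{2,1}(C)$ (Theorem 4.1).
- For operators bounded by one on a disc, the worst value of $\Lambda_\delta$ on the concentric disc of half the radius is $\sqrt{\log(1/\delta)}$, up to a factor of order $\sqrt{\log\log(1/\delta)}$ (Theorem 5.1).

Section 2 collects the tools. Section 3 constructs the counterexample, and Section 4 proves the sufficient condition. Section 5 treats $\delta>0$ and the extragradient method. Section 6 concludes.

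## 2. PRELIMINARIES

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$. The open disc with center $p$ and radius $r$ is $D(p,r)$, the closed unit disc is $\mathbb D$, and $|X|$ is the area of $X$. We put
$$R(x_1,x_2)=(-x_2,x_1),\qquad \operatorname{curl}A=\partial_1A_2-\partial_2A_1,\qquad d_g(x,h)=g(x+h)+g(x-h)-2g(x),$$
where the curl is taken in the sense of distributions. By John's theorem, a symmetric convex body $U\subset\mathbb R^2$ and its polar satisfy $1\lesssim|U||U^\circ|\lesssim1$.

If $K^*$ is the decreasing rearrangement of $|K|$, then $\|K\|_{2,q}^q=\int_0^\infty(t^{1/2}K^*(t))^q\,dt/t$. We use the following facts from [5].

- Continuous functions of compact support are dense in $L^{2,1}$, and $L^{2,q}$ is reflexive for $1<q<\infty$.
- For $u\ge0$, one has $\int|K|u\lesssim\|K\|_{2,1}\sup_{\lambda>0}\lambda|\{u>\lambda\}|^{1/2}$.
- A sublinear operator of weak type $(1,1)$ that is bounded on $L^\infty$ is bounded on $L^{2,1}$.

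**Lemma 2.1.** *Let $(\phi_i)$ be continuous affine functions on a compact convex set $X$. If every finite convex combination of them is nonnegative at some point, then all $\phi_i$ are nonnegative at a common point.*

*Proof.* By compactness, it suffices to treat $n$ functions. If the image of $X$ in $\mathbb R^n$ missed $[0,\infty)^n$, a separating functional would give a convex combination that is negative on $X$. □

**Lemma 2.2.** *Let $\nu$ be a finitely supported probability measure on $\mathbb R^2$, and let $L>0$. There is a coercive $L$-Lipschitz convex function $g$ with $|\partial g(X)|\ge\pi L^2\nu(X)$ for all $X\subset\operatorname{supp}\nu$.*

*Proof.* By Brenier's theorem [7], the gradient of a Lipschitz convex function $\psi$ sends the uniform probability on $L\mathbb D$ to $\nu$. Take $g(x)=\max_{|\xi|\le L}(\langle\xi,x\rangle-\psi(\xi))$. □

**Lemma 2.3** (compare [1]). *Let $\Omega\subset\mathbb R^2$ be open and convex, let $Y$ be compact and convex, and let $A:\Omega\to Y$ be monotone. Then $\|\operatorname{curl}A\|_{L^2(\Omega)}^2\le4|Y|$.*

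*Proof.* By mollification and exhaustion, we may assume that $A$ is smooth and $\Omega$ is bounded. The map $A+\varepsilon I$ is injective. Its Jacobian is the determinant of the symmetric part of its derivative plus $(\operatorname{curl}A)^2/4$. Integrate the Jacobian and let $\varepsilon\to0$. □

**Lemma 2.4.** *Let $T$ be maximal monotone with domain $\mathbb R^2$, and let $Q=(0,1)^2$. Let $g$ be smooth and convex near a closed disc containing $T(Q)$, with $|\nabla g|\le\Lambda$ on that disc. Denote by $J_T$ the jump set of $T$, with normal $\nu$ and traces $T^\pm$. Then*
$$\int_Q\operatorname{tr}\big(D^2g(T)\nabla T\big)\,d\xi+\int_{J_T\cap Q}\langle\nabla g(T^+)-\nabla g(T^-),\nu\rangle\,d\mathcal H^1\le4\Lambda,$$
*and both integrands are nonnegative.*

*Proof.* The map $T$ has locally bounded variation, and the symmetric part of the measure $DT$ is positive semidefinite [1]. In particular, $T^+-T^-$ is a nonnegative multiple of $\nu$. By the chain rule [3, Theorem 3.96], $\operatorname{div}(\nabla g\circ T)$ is the sum of the two displayed measures and the Cantor part $\operatorname{tr}(D^2g(T)D^cT)$. All three are nonnegative. The total mass is at most $\Lambda$ times the perimeter of $Q$. □

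**Lemma 2.5.** *For a smooth convex function $g$, one has $\operatorname{diam}\nabla g(D(p,r))\lesssim r^{-1}\int_{D(p,4r)}\operatorname{tr}D^2g$.*

*Proof.* Subtract the tangent plane at $p$, so that $g\ge0$. The mean $m(s)$ of $g$ over $\partial D(p,s)$ is convex in $s$, and $m(0)=0$. Hence $m(4r)\le4r\,m'(4r)=\frac1{2\pi}\int_{D(p,4r)}\operatorname{tr}D^2g$. Subharmonicity gives $g\le3m(4r)$ on $D(p,2r)$. Convexity then gives $|\nabla g|\le3m(4r)/r$ on $D(p,r)$. □

## 3. THE COUNTEREXAMPLE

Let $\chi(t)=\{\lfloor t\rfloor\}$ for $t\notin\mathbb Z$, and let $\chi(n)=[n-1,n]$ for $n\in\mathbb Z$. For $0<k<1/2$, set
$$H_k(x)=\chi(x_1)\times\chi(x_2)+kRx.$$
This operator is maximal monotone, and its values lie within $\sqrt2$ of $(I+kR)x$. Hence it is onto. For $m\in\mathbb Z^2$, call $\zeta=(I+kR)m$ a *node*. Then:

- on the *tile* $\zeta+(-1,0)^2$, the inverse $H_k^{-1}$ equals $m$;
- on the *hole* $\zeta+(-k,0)\times(0,k)$, it equals $m-k^{-1}R(\xi-\zeta)$.

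A tile and a hole have total area $1+k^2$, which is the covolume of the lattice of nodes. So tiles and holes fill the plane up to their edges; they form the Pythagorean tiling. The tile of $m$ meets the tiles of $m+e_1$ and $m+e_2$ along
$$\Gamma^1_\zeta=\zeta+\{0\}\times(k-1,0),\qquad\Gamma^2_\zeta=\zeta+(-1,-k)\times\{0\},$$
respectively. We also record that
$$\zeta+\tfrac k2e_2\in H_k(m+\tfrac12e_1).\tag{3.1}$$

**Assumption 3.1.** The positive sequences $\{k_j\}$, $\{\lambda_j\}$, $\{\ell_j\}$ satisfy:

- (C1) $\sum_{j\ge1}k_j^2\le10^{-3}$;
- (C2) $\lambda_1=1/20$ and $\lambda_{j+1}=k_j^2\lambda_j$;
- (C3) $\ell_0=1$, $\ell_1\le10^{-3}$, and $\ell_{j+1}\le k_j^2\ell_j$ for $j\geq1$.

**Construction 3.1.**

**Step 1.** Put $h_j=\lambda_j\ell_j$ and
$$B_j(\xi)=h_jH_{k_j}^{-1}\big((\xi-\tau_j)/\ell_j\big),\qquad L_j(\xi)=\lambda_j(I+k_jR)^{-1}(\xi-\tau_j).$$
Nodes, tiles, holes, and segments $\Gamma^i_\zeta$ of *level* $j$ are the images of those of $H_{k_j}$ under $\xi\mapsto\tau_j+\ell_j\xi$. Choose $\tau_j\in\mathbb D$ successively so that no line carries edges of two levels. This excludes only countably many values of each coordinate.

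**Step 2.** Set $B=\sum_{j\ge1}B_j$ and $A=B^{-1}$.

Every value of $B_j(\xi)$ lies within $\sqrt2h_j$ of $L_j(\xi)$. Thus, for $x\in B_j(\xi)$ and $x'\in B_j(\xi')$,
$$|x-x'|\le\lambda_j(|\xi-\xi'|+3\ell_j),\qquad\langle x-x',\xi-\xi'\rangle\ge\lambda_j|\xi-\xi'|\big(\tfrac12|\xi-\xi'|-3\ell_j\big).\tag{3.2}$$
The series converges locally uniformly. On $Q=(0,1)^2$ its values lie in $D(0,1/4)$, and this remains true if some $B_j$ are replaced by $L_j$.

**Lemma 3.1.** *The operator $A$ is a continuous monotone map on $\mathbb R^2$, $|A|\le200$ on $D(0,2)$, and*
$$|Ax-Ax'|\le\max\{12\ell_j,\ 4|x-x'|/\lambda_j\}\quad\text{for every }j\ge1.\tag{3.3}$$

*Proof.* The operator $B$ is monotone and upper semicontinuous, with nonempty compact convex values. So it is maximal monotone. It is coercive by (3.2), hence onto. The second inequality in (3.2), together with the monotonicity of the other summands, gives (3.3). Since $\ell_j\to0$, the operator $A$ is single-valued and continuous. Finally, $A$ vanishes at a point of $\frac14\mathbb D$, so (3.3) with $j=1$ gives the bound. □

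At level $j$, the holes occupy a fraction of about $k_j^2$ of the area. The next lemma shows that this level nevertheless contributes a multiple of $k_j$ to the size of $\nabla g$.

**Lemma 3.2.** *Let $g$ be convex and differentiable on $D(0,1)$, with $|\nabla g|\le\Lambda$ on $D(0,3/4)$. Suppose that*
$$\langle Ax-Ay,z-y\rangle\le\Delta_g(y,x)+\Delta_g(z,y)+\Delta_g(y,z)+\delta\tag{3.4}$$
*on $D(0,1/2)$, where $0\le4\delta<k_jh_j\ell_j$ for all $j\le N$. Then $\sum_{j\le N}k_j\lesssim\Lambda$.*

*Proof.* A differentiable convex function is $C^1$. Mollifying $g$ and enlarging $\delta$ slightly, we may assume that $g$ is smooth near $\frac12\mathbb D$, with $|\nabla g|\le\Lambda$ there.

*Active nodes.* Call $Q$ the active tile of level $0$. Call a node $\zeta$ of level $j$, and its tile, *active* if $N_\zeta=D(\zeta,20\ell_j)$ lies in an active tile of level $j-1$. Then $\sum_{i<j}B_i$ is constant on $N_\zeta$.

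Let $n_j$ be the number of active tiles of level $j$. Within an active tile of level $j-1$, the lattice cells attached to the active nodes cover the concentric square of side $\ell_{j-1}-44\ell_j$. Therefore
$$(1+k_j^2)\,n_j\ell_j^2\ge(1-88\ell_j/\ell_{j-1})\,n_{j-1}\ell_{j-1}^2.$$
By (C1) and (C3),
$$n_j\ell_j^2\ge\tfrac12\quad\text{for all }j.\tag{3.5}$$

*Oscillation of the gradient.* Fix $j\le N$ and drop this index from $k,\lambda,\ell,h$. For an active node $\zeta$ with lattice index $m$, choose $p_\zeta\in B(\zeta)$ whose $j$-th summand is $hm$. Put $o_\zeta=\operatorname{diam}\nabla g(D(p_\zeta,2h))$.

Consider $T=\sum_{i<j}B_i+\sum_{i\ge j}L_i$. On $N_\zeta$ it is affine, with derivative $\alpha I-\beta R$, where $\alpha\ge\lambda/2$ and $\alpha^2+\beta^2\le4\lambda^2$. Since $|p_\zeta-T(\zeta)|\le h$, we have $T(N_\zeta)\supset D(p_\zeta,8h)$. Lemma 2.5 gives
$$\ell\,o_\zeta\lesssim\frac1\lambda\int_{D(p_\zeta,8h)}\operatorname{tr}D^2g\lesssim\int_{N_\zeta}\operatorname{tr}\big(D^2g(T)\nabla T\big).$$
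The discs $N_\zeta$ have bounded overlap. By Lemma 2.4,
$$\sum_\zeta\ell\,o_\zeta\lesssim\Lambda.\tag{3.6}$$

*A test triple.* By (3.2), the values of $\sum_{i>j}B_i$ at points within distance $\ell$ of $\zeta$ differ from its values at $\zeta$ by at most $8k^2h$. Moreover, $\sum_{i\ne j}B_i$ is single-valued and continuous at almost every point of $\Gamma^1_\zeta\cup\Gamma^2_\zeta$. So, for $r=1,2$ and almost every $\xi^r\in\Gamma^r_\zeta$, the traces of $B$ at $\xi^r$ are $u_r$ and $u_r+he_r$, where $|u_r-p_\zeta|\le8k^2h$. The jump integrand of Lemma 2.4 for $B$ is
$$\gamma(\xi^r)=\partial_rg(u_r+he_r)-\partial_rg(u_r).$$

Take $y=u_2$ and $z=u_2+he_2$, so that $Ay=\xi^2$. By (3.1), there is a point $x$ with $Ax=\zeta+\frac12k\ell e_2$ and $|x-p_\zeta-\frac12he_1|\le8k^2h$. Then
$$\langle Ax-Ay,z-y\rangle=\tfrac12k\ell h,\qquad\Delta_g(z,y)+\Delta_g(y,z)=h\gamma(\xi^2).$$
The points $y$, $x$, $2x-y$ lie within $16k^2h$, $16k^2h$, $48k^2h$ of $u_1$, $u_1+\frac12he_1$, $u_1+he_1$, respectively. All six points lie in $D(p_\zeta,2h)$. Second differences do not change when an affine function is subtracted, so
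$$\Delta_g(y,x)\le d_g(x,y-x)\le d_g\big(u_1+\tfrac12he_1,\tfrac12he_1\big)+96k^2h\,o_\zeta\le h\gamma(\xi^1)+96k^2h\,o_\zeta.$$
Now (3.4) yields $k\ell/4\le\gamma(\xi^1)+\gamma(\xi^2)+96k^2o_\zeta$. Both segments have length $(1-k)\ell$. Averaging over $\xi^1$ and $\xi^2$ gives
$$\tfrac18k\ell^2\le\int_{\Gamma^1_\zeta\cup\Gamma^2_\zeta}\gamma\,d\mathcal H^1+96k^2\ell\,o_\zeta.$$

Sum over all active nodes of levels $1,\dots,N$. The segments are disjoint up to null sets, so Lemma 2.4 for $B$ bounds the sum of the integrals by $4\Lambda$. By (3.5) and (3.6), $\sum_{j\le N}k_j\lesssim\Lambda+\Lambda\sum_jk_j^2\lesssim\Lambda$. □

**Theorem 3.1.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a continuous monotone operator $A:\mathbb R^2\to\mathbb R^2$ with the following properties.*

1. *$|Ax-Ay|\le\omega(|x-y|)$ for distinct $x,y\in\mathbb D$.*
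2. *$\operatorname{curl}A\in L^{2,q}(\mathbb D)$ for every $q>1$.*
3. *For every differentiable convex $g$ on $D(0,1)$ and all $c_1,c_2>0$, the bifunction $f(x,y)=\langle Ax,y-x\rangle$ violates (1.1) on $D(0,1)$. The same is true with $\Delta_g(y,z)$ in place of $\Delta_g(z,y)$.*

*Proof.* Take $k_j=10^{-2}/j$, which determines $\lambda_j$. Choose $t_j\downarrow0$ with $\omega(t)\ge4t/\lambda_j$ on $(0,t_j]$. Then choose $\ell_j$ satisfying (C3) and $12\ell_j\le\omega(t_{j+1})$. By (3.3), the inequality in (1) holds whenever $t_{j+1}<|x-y|\le t_j$. After $A$ is multiplied by a small positive constant, it holds on all of $\mathbb D$. This factor affects neither (2) nor (3), so we ignore it.

Since $\sum k_j=\infty$, Lemma 3.2 applied to $\max\{c_1,c_2\}g$ with $\delta=0$ proves (3).

For (2), let $A_N$ be a selection of $(B_1+\dots+B_N)^{-1}$. As in Lemma 3.1, $|A_N|\le200$ on $D(0,2)$. Also $A_Nx=A(x+w)$, where $w$ is a value of $\sum_{j>N}B_j$ at $A_Nx$. Hence $A_N\to A$ uniformly on $\mathbb D$. By Lemma 2.3, $\operatorname{curl}A_N$ is a function, so it suffices to compute it on an open set of full measure.

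Locally, finitely many horizontal and vertical lines cut the $\xi$-plane into open rectangles on which $B_1+\dots+B_N$ is affine with derivative $-bR$. Here $b$ is the sum of $\lambda_j/k_j$ over the levels whose holes contain the rectangle. Along an open edge, the tangential component of this operator is constant, so the image of the edge is a null set. On the interior of the image of a vertex, $A_N$ is constant. Thus $\operatorname{curl}A_N=2/b$ on the images of the rectangles with $b>0$, and it vanishes almost everywhere else.

If $j$ is the first level contributing to $b$, then $\lambda_j/k_j\le b\le2\lambda_j/k_j$. The holes of level $j$ in $200\,\mathbb D$ have area $\lesssim k_j^2$. So the corresponding part of $\mathbb D$ has area $\lesssim\lambda_j^2$, and $|\operatorname{curl}A_N|\le2k_j/\lambda_j$ there. The numbers $k_j/\lambda_j$ increase, and $\lambda_{j+1}\le\lambda_j/2$. Therefore $\|1_{\mathbb D}\operatorname{curl}A_N\|_{2,q}^q\le c_q\sum_jk_j^q<\infty$ for $1<q<\infty$, uniformly in $N$. Passing to a weak limit proves (2). □

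**Remark 3.1.** Let $\dim E\ge2$, and let $P$ be a bounded projection of $E$ onto a plane, identified with $\mathbb R^2$. The operator $P^*AP$ is monotone and weak-to-norm continuous. Its bifunction satisfies (A1), (A3), and (A4) of [13]. Restriction to the plane shows that (A2) fails for every Legendre function on every set $C\supset\mathbb D$.

## 4. THE SUFFICIENT CONDITION

We split the left side of (1.2) into two terms that live on segments and the circulation of $A$ around a triangle. The first lemma handles the segments. It adapts the duality argument of Bourgain and Brezis [6], and the estimate in its proof is akin to Serre's inequality [17].

**Lemma 4.1.** *Every $\kappa\in L^2(\mathbb R^2)$ is the curl of a continuous monotone map $W:\mathbb R^2\to\mathbb R^2$ with $|W|\le2\|\kappa\|_2$.*

*Proof.* Let $\Sigma$ be a smooth compactly supported matrix field whose symmetric part is positive semidefinite. Put $\psi=(\Sigma_{21}-\Sigma_{12})/2$ and $F_i=\partial_1\Sigma_{i1}+\partial_2\Sigma_{i2}$. Define
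$$p(x)=\int_{x_1}^\infty F_1^+(s,x_2)\,ds+\int_{-\infty}^{x_1}F_1^-(s,x_2)\,ds,\qquad\beta(x)=\int_{-\infty}^{x_2}(\Sigma_{11}+p)(x_1,s)\,ds.$$
Then $p\ge0$ and $\nabla\beta=(-\Sigma_{12},\Sigma_{11}+p)$. Along vertical lines, $\beta$ increases from $0$ to the constant $\int F_1^+$. Exchanging the coordinates gives a function $\alpha$ with $0\le\alpha\le\int F_2^+$ and $\nabla\alpha=(\Sigma_{22}+p',-\Sigma_{21})$, where $p'\ge0$. The map $(\alpha,\beta)$ is monotone and has curl $2\psi$. By Lemma 2.3, $\|\psi\|_2\le\|F\|_1$.

Consequently, each inequality
$$-\int\langle V,F\rangle\ge\int\psi\kappa$$
has a solution $V$ in the weak* compact ball $\{\|V\|_\infty\le\|\kappa\|_2\}$. The fields $\Sigma$ form a convex cone, so Lemma 2.1 gives a common solution. Skew fields $\Sigma$ show that $\operatorname{curl}V=\kappa$. Symmetric fields show that the symmetric part of $DV$ is positive semidefinite.

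A suitable mollification $W_1$ of $V$ is therefore smooth and monotone, with $|W_1|\le\|\kappa\|_2$ and $\|\kappa-\operatorname{curl}W_1\|_2\le\frac12\|\kappa\|_2$. Repeat the argument with the remainder and sum the resulting maps. □

The circulation is harder, because it must be controlled by only two sides of the triangle. In the next two lemmas, $g$ is a coercive $L$-Lipschitz convex function on $\mathbb R^2$. For $t>0$, put
$$U(x,t)=\{h:d_g(x,h)\le t\},\qquad S(x,t)=x+\tfrac12\operatorname{int}U(x,t),$$
$$\varrho(x,t)=\frac t{|U(x,t)|},\qquad\varrho^*(x)=\sup_{t>0}\varrho(x,t).$$
Each $U(x,t)$ is a symmetric convex body, and $\varrho^*$ is lower semicontinuous. Let $\mathcal MK(p)$ be the supremum of the averages of $|K|$ over the sets $S(x,t)$ that contain $p$. These sets are versions of Macbeath regions [11]. We use them much as sections are used in [8], but without a doubling hypothesis.

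**Lemma 4.2.** *Write $U=U(x,t)$ and $U'=U(x',t')$.*

1. *If $p\in S(x,t)$, then $\frac14U\subset U(p,t)\subset2U$ and $\partial g(p)-\partial g(x)\subset2tU^\circ$. In particular, $\varrho(x,t)\le4\varrho(p,t)$.*
2. *If $S(x,t)$ meets $S(x',t')$ and $t\le t'$, then, for any $\xi'\in\partial g(x')$,*
$$\tfrac t{8t'}U'\subset U\subset8U',\qquad S(x,t)\subset x'+9U',\qquad\partial g(S(x,t))\subset\xi'+34t'(U')^\circ.$$
3. *$\|\mathcal MK\|_{2,1}\lesssim\|K\|_{2,1}$.*
4. *$|\{\varrho^*>\lambda\}|\lesssim L^2/\lambda^2$ for every $\lambda>0$.*

*Proof.* (1) Subtract a supporting affine function at $x$. Then $g\ge0$, and $g\le t$ on $x+U$. For $h\in\frac12U$, we get $d_g(p,h)\le2t$ and $\langle\eta,h\rangle\le t$ for all $\eta\in\partial g(p)$. This gives the first and last inclusions. For $h\in U(p,t)$, convexity gives
$$d_g(x,h/2)\le\tfrac12d_g(p,h)+d_g(x,p-x)\le t.$$

(2) By convexity, $U(p,t)\subset U(p,t')\subset(t'/t)U(p,t)$. Apply (1) to both sets at a common point $p$.

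(3) From a finite family of sets $S(x,t)$, select a disjoint subfamily greedily in order of decreasing $t$. By (2), fixed dilates of the selected sets cover the family. Hence $\mathcal M$ has weak type $(1,1)$ with an absolute constant, and interpolation applies.

(4) Let $\Phi(p,\xi)=g(p)+g^*(\xi)-\langle p,\xi\rangle\ge0$, where $g^*$ is the conjugate of $g$. The set $P=\{\xi:\Phi(x,\xi)\le t\}$ is a compact convex subset of $L\mathbb D$. If $v\in tU^\circ$, then $d_g(x,h)\ge\langle v,h\rangle-t$ for all $h$. By separation, there are $\xi$ and $b\in[0,t]$ such that
$$g(x+h)-g(x)-\langle v,h\rangle+t\ge\langle\xi,h\rangle+b\ge g(x)-g(x-h)\quad\text{for all }h.$$
Thus $\xi,\xi+v\in P$, and $P-P\supset tU^\circ$. The centroid $\xi_0$ of a planar convex body $P$ satisfies $\xi_0-P\subset2(P-\xi_0)$. Hence $\xi_0+\frac t3U^\circ\subset P$. Put $S^*(x,t)=\xi_0+\frac t6U^\circ$. Then $\varrho(x,t)^2|U|\lesssim|S^*(x,t)|$.

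Suppose that $\eta\in S^*(x,t)\cap S^*(x',t')$ and $t\le t'$. For $p\in x+U$, we have $\Phi(p,\eta)\le d_g(x,p-x)+2\Phi(x,\eta)\le3t$. For $v\in\frac{t'}6(U')^\circ$, it follows that
$$\langle p-x',v\rangle=\Phi(p,\eta)+\Phi(x',\eta+v)-\Phi(p,\eta+v)-\Phi(x',\eta)\le4t'.$$
So $x+U\subset x'+24U'$.

Cover a compact subset of $\{\varrho^*>\lambda\}$ by finitely many sets $S(x,t)$ with $\varrho(x,t)>\lambda$. Select pairs $(x,t)$ greedily, in order of decreasing $t$, so that their sets $S^*$ are disjoint. The compact set then has area $\lesssim\sum|U|\lesssim\lambda^{-2}\sum|S^*|\le\pi L^2\lambda^{-2}$. □

The next lemma says that a nearly flat segment forces $\varrho$ to drop, at all sufficiently small heights, on a fixed proportion of $S$. It is a quantitative form of the idea behind Alexandrov's strict convexity theorem in the plane [2].

**Lemma 4.3.** *There are absolute constants $\varepsilon,\eta\in(0,1)$ with the following property. Suppose that $8h\in U(y,t)$, $16h\notin U(y,t)$, and $d_g(y+h,h)\le\varepsilon t$. Then there is a set $Z\subset S(y,t)$ with $|Z|\ge\eta|U(y,t)|$ such that*
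$$\varrho(p,s)\le\tfrac18\varrho(y,t)\qquad\text{for all }p\in Z,\ 0<s\le\eta t.$$

*Proof.* Put $U=U(y,t)$, and choose $v\in\frac18U$ maximizing $|\det(h,v)|$. Chords of $U$ parallel to $h$ have length at most $32|h|$, so $|U|\le512|\det(h,v)|$. The assertion is invariant under affine changes of variables and under scaling of $g$. We may therefore assume that $t=1$, $y+h=0$, $h=e_1$, and $v=e_2$. Then $[-1,1]^2\subset S(y,1)$ and $\varrho(y,1)\ge2^{-9}$.

Subtract a supporting affine function at $0$. By Lemma 4.2(1), the subgradients on $[-1,1]^2$ have coordinates of modulus at most $1/2$. Hence $0\le g(p)\le\varepsilon+|p_2|$ on this square.

Let $N$ be an integer to be fixed, and put $\varepsilon=4^{-N}$. On each vertical segment of the square, the measure $\partial_{22}g$ has mass at most $1$. So there is $\theta\in\{4^{-1},\dots,4^{-N}\}$ such that $\partial_{22}g$ has mass at most $1/N$ on $(-\frac14,\frac14)\times(\theta,4\theta)$. For $2\theta<p_2<3\theta$, we have $0\le g(\cdot,p_2)\le4\theta$ on $[-1,1]$. Hence $\partial_{11}g(\cdot,p_2)$ has mass at most $16\theta$ on $(-\frac12,\frac12)$.

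For a convex function $\phi$ of one variable, $d_\phi(s,r)\le r\,\phi''((s-r,s+r))$. Apply the one-dimensional weak type maximal inequality on horizontal and on vertical lines. We obtain an absolute constant $b$ and a set $Z\subset(-\frac14,\frac14)\times(2\theta,3\theta)$ with $|Z|\ge\theta/4$ on which
$$d_g(p,re_1)\le b\theta r^2\quad(0<r<\tfrac14),\qquad d_g(p,re_2)\le\frac{br^2}{N\theta}\quad(0<r<\theta).$$
For $s$ below a threshold depending only on $N$, the body $U(p,s)$ thus contains $\pm\sqrt{s/(b\theta)}\,e_1$ and $\pm\sqrt{sN\theta/b}\,e_2$. Therefore $\varrho(p,s)\le b/(2\sqrt N)$. Fix $N$ so that this is at most $2^{-12}$, and then take $\eta$ small. □

For a triple $(x,y,z)$, put
$$e_g(x,y,z)=d_g\Big(\frac{x+y}2,\frac{x-y}2\Big)+d_g\Big(\frac{y+z}2,\frac{z-y}2\Big).$$
If $g$ is convex and differentiable, then $e_g(x,y,z)\le\Delta_g(y,x)+\Delta_g(z,y)$. In the next proof, we test a dual certificate against a solution of a Monge–Ampère equation built from that certificate. This strategy comes from Kähler geometry; see Popovici [16] and the works of Chiose and Xiao cited there.

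**Lemma 4.4.** *For every $K\in L^{2,1}(\mathbb R^2)$, there is a convex $G\in C^1(\mathbb R^2)$ with $|\nabla G|\lesssim\|K\|_{2,1}$ such that*
$$\int_{\operatorname{conv}\{x,y,z\}}|K|\le e_G(x,y,z)\qquad\text{for all }x,y,z\in\mathbb R^2.\tag{4.1}$$

*Proof.* Assume $K\neq0$, and let $L=b\|K\|_{2,1}$, where $b$ is a large absolute constant. We first find a $2L$-Lipschitz convex solution. Such functions, normalized to vanish at $0$, form a compact convex set under locally uniform convergence.

By Lemma 2.1, it suffices to consider finitely many triples, with triangles $T_i$ and weights $w_i>0$, and to satisfy the weighted sum of their inequalities. We may assume that $c_i=\int_{T_i}|K|>0$ and $\sum w_ic_i=1$. Let $\nu$ place mass $w_ic_i/2$ at each of the two midpoints $(x_i+y_i)/2$ and $(y_i+z_i)/2$. Take $g$ from Lemma 2.2. Call a triple *bad* if $e_g(x_i,y_i,z_i)<c_i$. We shall prove that
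$$\sum_{\text{bad}}w_ic_i\le\tfrac12.\tag{4.2}$$
Then $2g$ satisfies the weighted inequality.

Consider a bad triple $(x,y,z)$. Let $h\in\{(x-y)/2,(z-y)/2\}$ maximize $d_g(y,8h)$, and put $m=y+h$. The maximum is positive, because $\partial g(m)$ has positive area. Choose $t\in2^{\mathbb Z}$ with $t/2<d_g(y,8h)\le t$. Attach to the triple the objects $U=U(y,t)$, $S=S(y,t)$, and $\varrho=\varrho(y,t)$. Its triangle lies in $S$, and
$$8h\in U,\qquad16h\notin U,\qquad d_g(m,h)<\int_S|K|.$$
Let $X$ be the set of all these points $m$. Since $\nu(X)\ge\frac12\sum_{\text{bad}}w_ic_i$, inequality (4.2) follows, for large $b$, from
$$|\partial g(X)|\lesssim L\|K\|_{2,1}.\tag{4.3}$$
We divide the bad triples into two classes, using $\varepsilon$ from Lemma 4.3.

*Class 1: $d_g(m,h)>\varepsilon t$.* Here $t\lesssim\int_S|K|$. Select triples with disjoint sets $S_i$ greedily in order of decreasing $t$. By Lemma 4.2(2), the sets $\partial g(m)$ of this class are covered by translates of the sets $34t_iU_i^\circ$. By Lemma 4.2(1) and (4), their union has area
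$$\lesssim\sum_i\varrho_it_i\lesssim\sum_i\varrho_i\int_{S_i}|K|\lesssim\int\varrho^*|K|\lesssim L\|K\|_{2,1}.$$

*Class 2: $d_g(m,h)\le\varepsilon t$.* For each value of $t$ separately, select triples with disjoint sets $S_i$ greedily in order of decreasing $\int_S|K|$. Assign every triple to a selected one with the same $t$ such that $S\cap S_i\ne\emptyset$ and $\int_S|K|\le\int_{S_i}|K|$. We claim that the union $Y_i$ of the sets $\partial g(m)$ assigned to $i$ satisfies
$$|Y_i|\lesssim\varrho_i\int_{S_i}|K|.\tag{4.4}$$

Put $a=t_i^{-1}\int_{S_i}|K|$. Divide $g$ by $t_i$, change variables affinely, and subtract a linear function, so that $y_i=0$, $0\in\partial g(0)$, and $\mathbb D\subset U_i\subset\sqrt2\,\mathbb D$. In these coordinates, (4.4) reads $|Y_i|\lesssim a$. By Lemma 4.2(2), each assigned triple satisfies
$$|m\pm h|\le13,\qquad|h|\ge\tfrac1{128},\qquad\partial g(m)\subset34\,\mathbb D,\qquad d_g(m,h)\le a.$$
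The function $\psi(\xi)=\max_{|p|\le13}(\langle\xi,p\rangle-g(p))$ is convex and $13$-Lipschitz. For $\xi\in\partial g(m)$, the maximum is attained at $m$. Testing with $p=m\pm h$ gives
$$d_\psi(\xi,v)\ge2|\langle v,h\rangle|-a.$$
Hence $d_\psi(\xi,200ae_1)+d_\psi(\xi,200ae_2)\ge a$ on $Y_i$. The integral of $d_\psi(\cdot,v)$ along any line parallel to $v$ is at most $26|v|^2$. Integrating over $34\,\mathbb D$ gives $a|Y_i|\lesssim a^2$, which proves (4.4).

It remains to sum over all values of $t$. Take $Z_i\subset S_i$ from Lemma 4.3. The selected triples with $p\in Z_i$ have distinct dyadic heights $t_i$. If $p\in Z_i\cap Z_{i'}$ and $t_{i'}\le\eta t_i$, then
$$\varrho_{i'}\le4\varrho(p,t_{i'})\le\tfrac12\varrho_i.$$
Split the heights according to the residue of $\log_2t_i$ modulo $\lceil\log_2(1/\eta)\rceil$. Each residue class is dominated by a geometric series, and $\varrho_i\le4\varrho^*$ on $Z_i$. Hence $\sum_i\varrho_i1_{Z_i}\lesssim\varrho^*$. Since $|S_i|\lesssim|Z_i|$, Lemma 4.2(3) and (4) give
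$$\sum_i\varrho_i\int_{S_i}|K|\lesssim\sum_i\varrho_i\int_{Z_i}\mathcal MK\lesssim\int\varrho^*\mathcal MK\lesssim L\|K\|_{2,1}.$$
This proves (4.3), and with it the existence of a Lipschitz convex solution of (4.1).

To obtain a $C^1$ solution, write $K=\sum_nK_n$, where the $K_n$ are continuous with compact support and $\sum\|K_n\|_{2,1}\le2\|K\|_{2,1}$. Choose $r_n>0$ so that $\widetilde K_n=\sup_{|v|\le r_n}|K_n(\cdot+v)|$ has norm at most $2\|K_n\|_{2,1}$. Let $G_n$ be a Lipschitz solution for $\widetilde K_n$. Every translate of $G_n$ by at most $r_n$ satisfies (4.1) for $K_n$, and so does its mollification at scale $r_n$. Normalize these mollifications to vanish at $0$ and add them. The series of gradients converges uniformly, and the sum is the required $G$. □

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^2$ be open and convex, and let $A:\Omega\to\mathbb R^2$ be continuous and monotone, with $|A|\le M$. Let $C\subset\Omega$ be compact and convex, and suppose that $\operatorname{curl}A\in L^{2,1}(C)$. Then there is a strongly convex $g\in C^1(\mathbb R^2)$ such that*
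$$\langle Ax-Ay,z-y\rangle\le\Delta_g(y,x)+\Delta_g(z,y)\qquad\text{for all }x,y,z\in C.$$
*Moreover, $\Lambda_0(A,C)\lesssim M+\|1_C\operatorname{curl}A\|_{2,1}$.*

*Proof.* Let $\kappa=\operatorname{curl}A$ on $\Omega$ and $\kappa=0$ elsewhere. By Lemmas 2.3 and 4.1, there is a continuous monotone $W$ with $\operatorname{curl}W=-\kappa$ and $|W|\lesssim M$. Thus $A+W=\nabla g_0$ on $\Omega$ for a convex $C^1$ function $g_0$.

We may extend $g_0$ from a neighborhood of $C$ to a convex $C^1$ function on $\mathbb R^2$. Indeed, let $C'\subset\Omega$ be a compact convex neighborhood of $C$, and put $u=n\operatorname{dist}(\cdot,C)^2+\min_Cg_0-2$. For large $n$, we have $u>g_0+1$ on $\partial C'$. Use a smoothed maximum of $g_0$ and $u$ on $C'$, and use $u$ outside $C'$.

For $x,y\in C$, put
$$I(x,y)=\int_0^1\langle A(x+s(y-x)),y-x\rangle\,ds,\qquad\Delta_A(y,x)=I(x,y)-\langle Ax,y-x\rangle.$$
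The monotonicity of $A$ and $W$ gives $0\le\Delta_A\le\Delta_{g_0}$. Direct substitution shows that
$$\langle Ax-Ay,z-y\rangle=\Delta_A(y,x)+\Delta_A(z,y)-\Delta_A(z,x)+I(x,z)-I(x,y)-I(y,z).$$
Apply Green's theorem to mollifications of $A$ and pass to the limit. This gives
$$\langle Ax-Ay,z-y\rangle\le\Delta_{g_0}(y,x)+\Delta_{g_0}(z,y)+\Big|\int_{\operatorname{conv}\{x,y,z\}}\kappa\Big|.\tag{4.5}$$
Take $G$ from Lemma 4.4 with $K=1_C\kappa$. Then $g=g_0+G+s|\cdot|^2$ has the required property for every $s>0$, and letting $s\to0$ gives the estimate. □

**Remark 4.1.** A strongly convex $C^1$ function on $\mathbb R^2$ is a Legendre function with all the properties required in [13, Remark 3.1]. By Theorem 3.1, the space $L^{2,1}$ cannot be replaced by $L^{2,q}$ for any $q>1$. In the Lebesgue scale, curl in $L^p$ suffices if and only if $p>2$.

## 5. THE INEXACT CONDITION

Let $\mathcal A$ be the class of continuous monotone operators on $D(0,2)$ with $|A|\le1$.

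**Theorem 5.1.** *For all sufficiently small $\delta>0$,*
$$\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\ \lesssim\ \sup_{A\in\mathcal A}\Lambda_\delta(A,\mathbb D)\ \lesssim\ \sqrt{\log(1/\delta)}.$$

*Proof.* Let $A\in\mathcal A$. Inequality (4.5) was obtained without the Lorentz hypothesis. It holds with $\|\kappa\|_2\lesssim1$ and $|\nabla g_0|\lesssim1$ on $\mathbb D$. Let $\phi_r$ be an even mollifier at scale $r<1$, and put $K=1_{\mathbb D}(\kappa*\phi_r)$. For every triangle $T\subset\mathbb D$,
$$\Big|\int_T(\kappa-K)\Big|\le\|\kappa\|_2\,\|1_T-1_T*\phi_r\|_2\lesssim\sqrt r.$$
Also $\|K\|_2\lesssim1$ and $\|K\|_\infty\lesssim1/r$. By the Cauchy–Schwarz inequality,
$$\|K\|_{2,1}=\int_0^{r^2}\frac{K^*(t)}{\sqrt t}\,dt+\int_{r^2}^\pi\frac{K^*(t)}{\sqrt t}\,dt\lesssim1+\sqrt{\log(\pi/r^2)}.$$
Take $r$ to be a small multiple of $\delta^2$ and apply Lemma 4.4. This proves the upper bound.

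For the lower bound, let $N\ge2$. Use Construction 3.1 with $k_j=10^{-2}N^{-1/2}$ for $j\le N$, with $k_j=10^{-2}2^{-j}$ for $j>N$, and with equality in (C3). Then $A/200\in\mathcal A$. For $j\le N$, we have $k_jh_j\ell_j\ge e^{-bN\log N}$, where $b$ is absolute. If $800\delta<e^{-bN\log N}$, Lemma 3.2 gives $\sqrt N\lesssim\Lambda_\delta(A/200,\mathbb D)$. Take the largest such $N$. □

**Corollary 5.1.** *Let $A\in\mathcal A$ and $N\ge2$. There is a strongly convex $g\in C^1(\mathbb R^2)$, depending only on $A$ and $N$, with the following property. For every closed convex $C\subset\mathbb D$ and every $w_1\in C$, the iterates*
$$u_n=\arg\min_{z\in C}\{\langle Aw_n,z\rangle+\Delta_g(z,w_n)\},\qquad w_{n+1}=\arg\min_{z\in C}\{\langle Au_n,z\rangle+\Delta_g(z,w_n)\}$$
*and their average $\bar u=\frac1N\sum_{n=1}^Nu_n$ satisfy*
$$\max_{p\in C}\langle Ap,\bar u-p\rangle\lesssim\frac{\sqrt{\log N}}N.$$

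*Proof.* By Theorem 5.1, after adding $|\cdot|^2$, we obtain a strongly convex $g$ that satisfies (1.2) on $\mathbb D$ with $\delta=1/N$ and $\sup_{\mathbb D}|\nabla g|\lesssim\sqrt{\log N}$. As in [9, 14], the two optimality conditions and the three-point identity give, for $p\in C$,
$$\begin{aligned}\langle Au_n,u_n-p\rangle\le{}&\Delta_g(p,w_n)-\Delta_g(p,w_{n+1})\\&+\langle Aw_n-Au_n,w_{n+1}-u_n\rangle-\Delta_g(u_n,w_n)-\Delta_g(w_{n+1},u_n).\end{aligned}$$
The second line is at most $1/N$. By monotonicity, the left side is at least $\langle Ap,u_n-p\rangle$. Sum over $n$ and use $\Delta_g(p,w_1)\le4\sup_{\mathbb D}|\nabla g|$. □

**Remark 5.1.** The same $g$ serves all operators $A-b$ with $b\in\mathbb R^2$. It is obtained by duality, so the corollary is an existence statement and gives no bound on computational cost.

## 6. CONCLUSION

The Bregman–Lipschitz condition is a real restriction on a continuous monotone operator, even when the Legendre function may depend on the operator. No modulus of continuity with $\omega(t)/t\to\infty$ guarantees it. On compact convex sets in the plane, it is guaranteed by $\operatorname{curl}A\in L^{2,1}$, and this Lorentz exponent is sharp. The negative result extends to every Banach space of dimension at least two, whereas the positive results are proved only in the plane. Their analogues in higher dimensions, and the iterated logarithm in Theorem 5.1, remain open.
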